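# The Price of Drift in Domain Adaptation under Label Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy must be lost when the label shift assumption holds only approximately. Azizzadenesheli et al. (2019) state that a drift $d_e$ in the class conditional distributions costs their algorithm, RLLS, at most $4d_e$ in excess risk. We show that no procedure has this guarantee, even with unlimited data and a well-conditioned confusion matrix, and we find the guarantee that replaces it. Consider $k$ balanced classes and a calibrated black box with $\sigma_{\min}\ge s/k$, where $s<1/2$. For drift $\varepsilon$ and label shift of size $\chi\in[\varepsilon,1]$, the minimax excess risk is
$$\min\{\varepsilon^{\beta}\chi^{1-\beta},\ k^{(1-\beta)/2}\varepsilon\},\qquad\text{where}\quad \max_{u>0}\frac{\sinh^2(\beta u)}{\cosh^2u}=\frac{s}{1-s},$$
up to constants depending only on $s$. We also obtain the exact order for $s\ge1/2$. A dimension-independent guarantee that is linear in the drift exists if and only if $s>1/2$. The optimal rates are attained by replacing the Euclidean residual in RLLS with an $\ell_1$ residual.

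## 1 Introduction

A classifier that is trained in one place and deployed in another usually meets new class frequencies. It also meets classes that look slightly different. A diagnostic model moved to a new hospital sees a different mix of diseases, and a small fraction of the patients with each disease present in unfamiliar ways. The first change is *label shift*, and the second is *drift*.

Label shift can be corrected without target labels. Lipton et al. (2018) estimate importance weights by inverting the confusion matrix $C$ of a black box classifier. Azizzadenesheli et al. (2019) regularize the inversion, shrink the estimated shift $\theta$ by a factor $\lambda$, and bound the excess risk of the reweighted classifier. Their Theorem 2 also covers drift. As the sample sizes grow, its bound tends to
$$(1-\lambda)|\theta|_2+2(1+\lambda)d_e,$$
which equals $4d_e$ at $\lambda=1$. However, the derivation in their appendix divides the drift by the smallest singular value $\sigma_{\min}$ of $C$, and this factor is missing from the statement. Since $\sigma_{\min}\le1/k$, the two versions are far apart when there are many classes.

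This raises three questions. Does a well-conditioned black box give any protection against drift that is independent of $k$? What is the best trade-off between the coefficient of the shift and the coefficient of the drift? Can the regularization be chosen from the data, as those authors would like?

We answer all three. First, we prove matching upper and lower bounds on the excess risk. A dimension-independent guarantee exists for every well-conditioned calibrated black box, but in general it is a fractional power of the drift, and we identify that power. Second, we find the optimal trade-off between the two coefficients, which follows a power law. Third, we show that a tuning-free estimator is optimal for shifts of constant size, and that no procedure is optimal for all sizes at once. The lower bounds apply to procedures that know the source distribution and the entire target input distribution.

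## 2 Learning under label shift with drift

Let $P$ and $Q$ be the source and target laws of $(X,Y)$, with $Y\in[k]$ and $k\ge2$. Their label marginals are $p>0$ and $q$, and their class conditionals are $P_y$ and $Q_y$. The source is *balanced* if $p$ is uniform. The importance weights are $w=q/p$, and the shift is $\theta=w-\mathbf 1$.

We write $|v|_r$ for the usual $\ell_r$ norm and $\|v\|_r=(\sum_yp_y|v_y|^r)^{1/r}$ for the $L^r(p)$ norm. Thus $\|\theta\|_2^2$ is the chi-squared divergence of $q$ from $p$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameter $s$ introduced below.

Following Azizzadenesheli et al., the drift is $d_e=\mathbb E_Q|1-p(X|Y)/q(X|Y)|$. The positive and negative parts of $Q_y-P_y$ have equal mass, and the positive part lives where $q(x|y)>0$. Hence
$$d_e\le\sum_yq_y\int|dQ_y-dP_y|\le2d_e. \tag{1}$$

For a class $\mathcal H$ and a loss $\ell\in[0,1]$, the excess risk is
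$$\mathcal E_Q(h)=\mathbb E_Q\ell(Y,h(X))-\min_{h'\in\mathcal H}\mathbb E_Q\ell(Y,h'(X)).$$
We assume that minima over $\mathcal H$ are attained. If $\hat h$ minimizes the source risk with weights $\mathbf 1+\hat\theta$, then
$$\mathcal E_Q(\hat h)\le\|\hat\theta-\theta\|_1+2d_e. \tag{2}$$
Indeed, a difference of two losses lies in $[-1,1]$, and the right side bounds the $L^1$ distance between $Q$ and the reweighted source.

**Calibrated black boxes.** A predictor $f$ with values in the probability simplex is *calibrated* if $P(Y=\cdot\mid f(X))=f(X)$. Its black box $h_0$ draws a label from $f(X)$. The source posterior is calibrated, and any hard classifier can be calibrated by replacing its output with the conditional law of $Y$ given that output.

The confusion matrix $C_{ij}=P(h_0(X)=i,Y=j)$ then equals $\mathbb E_P[f_if_j]$. It is symmetric and nonnegative, with row sums $p$. We say that the black box has *conditioning* $s\in(0,1]$ if
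$$C\succeq s\,\mathrm{diag}(p).$$
For a balanced source this says exactly that $\sigma_{\min}\ge s/k$. A perfect classifier has $s=1$. By (1), the observable vector $b=\mathbb E_Qf(X)-p$ satisfies
$$|b-C\theta|_1\le2d_e. \tag{3}$$

**The exponent.** Define
$$F(\beta)=\sup_{u\ge0}\frac{\sinh^2(\beta u)}{\cosh^2u},\qquad 0\le\beta\le1.$$
This function increases continuously and strictly from $0$ to $1$. For $s<1/2$, let $\beta\in(0,1)$ solve $F(\beta)=s/(1-s)$, and put $\alpha=(1-\beta)/2$. For $N\ge1$ set
$$\Phi_s(N)=\begin{cases}N^{\alpha},&s<1/2,\\[2pt] \log(N+16)/\log\log(N+16),&s=1/2,\\[2pt] 1,&s>1/2.\end{cases}$$
For example, $s=1/9$ gives $\beta=1/2$ and $\alpha=1/4$. For small $s$, $\beta\approx1.51\sqrt s$.

### 2.1 Estimators correcting for drift

Conditioning is an $L^2$ property, whereas (3) controls the error only in $L^1$. The following inequality connects the two. It holds for every source, balanced or not.

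**Lemma 1 (Stability).** *Suppose that the black box is calibrated with conditioning $s$. For all $v\in\mathbb R^k$, $N\ge1$ and $r\in[2,\infty]$,*
$$\|v\|_1\lesssim\Phi_s(N)\big(|Cv|_1+N^{1/r-1}\|v\|_r\big)\qquad\text{and}\qquad\|v\|_1\lesssim\Phi_s(1/p_{\min})\,|Cv|_1 .$$

The proof is in Appendix A.1. The lemma suggests keeping the unsquared norm penalty of RLLS and measuring the residual in $\ell_1$. Given estimates $\hat C$ and $\hat b$, we solve the convex program
$$\hat\theta\in\arg\min_{\theta'}\ |\hat C\theta'-\hat b|_1+\Delta\|\theta'\|_r,\qquad\Delta=N^{1/r-1}, \tag{4}$$
and train with weights $\mathbf 1+\hat\theta$. We also consider a tuning-free linear program:
$$\hat w\in\arg\min_{w'\ge0}\ |Cw'-\mathbb E_Qf(X)|_1. \tag{5}$$

**Lemma 2 (Weight estimation).** *Under the assumptions of Lemma 1, let $K=\Phi_s(\min\{N,1/p_{\min}\})$.*

*(a) If $|(\hat C-C)v|_1\le\Delta\|v\|_r$ for all $v$, then the estimator (4) satisfies*
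$$\|\hat\theta-\theta\|_1\lesssim K\big(d_e+|\hat b-b|_1+\Delta\|\theta\|_r\big).$$

*(b) For all $N$ and $r$ simultaneously, the estimator (5) satisfies*
$$\|\hat w-w\|_1\lesssim K\big(d_e+N^{1/r-1}\|w\|_r\big).$$

The proof is in Appendix A.2. For a balanced source, the hypothesis of (a) holds once the spectral norm of $\hat C-C$ is at most $\Delta/k$.

### 2.2 Minimax excess risk and the optimal trade-off

A *problem* consists of a balanced source on $k$ classes, a calibrated black box with conditioning $s$, a class $\mathcal H$ and a loss. A *procedure* knows the problem, receives the exact target input law $Q_X$, and returns a possibly random $\hat h\in\mathcal H$. Every finite-sample algorithm is a procedure, since a procedure can draw its own samples. Define
$$R(\varepsilon,\chi)=\sup_{\text{problems}}\ \inf_{\text{procedures}}\ \sup_{Q:\ d_e\le\varepsilon,\ \|\theta\|_r\le\chi}\mathbb E\,\mathcal E_Q(\hat h).$$

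**Theorem 1 (The price of drift).** *For all $k\ge2$, $s\in(0,1]$, $r\in[2,\infty]$ and $0<\varepsilon\le\chi\le1$,*
$$R(\varepsilon,\chi)\asymp\varepsilon\,\Phi_s\Big(\min\big\{k,\ (\chi/\varepsilon)^{r/(r-1)}\big\}\Big),$$
*where $r/(r-1)=1$ for $r=\infty$. The estimator (4) with $\Delta=\varepsilon/\chi$ attains this rate. For $s\ne1/2$, the lower bound holds for the 0–1 loss with $\mathcal H$ the class of all classifiers on a finite input space.*

The proof is in Appendix A.3. With many classes and $s<1/2$, the risk is of order $\varepsilon^\beta\chi^{1-\beta}$ for $r=2$. For bounded weights ($r=\infty$) it is of order $\varepsilon^{(1+\beta)/2}\chi^{(1-\beta)/2}$. In both cases the ratio of risk to drift is unbounded, although $\sigma_{\min}$ is within a constant factor of its largest possible value. So no constant can take the place of the $4$ in the RLLS bound.

The next theorem characterizes the valid guarantees that have the additive form of that bound.

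**Theorem 2 (Trade-off between shift and drift).** *Let $s<1/2$ and $\kappa_\theta\in[0,1]$. Let $\kappa_e^*$ be the infimum of those $\kappa_e$ for which every problem admits a procedure with*
$$\mathbb E\,\mathcal E_Q(\hat h)\le\kappa_\theta\|\theta\|_2+\kappa_ed_e\qquad\text{for all }Q.$$
*Then*
$$\kappa_e^*\asymp\min\big\{k^\alpha,\ \kappa_\theta^{-(1-\beta)/\beta}\big\}.$$

The proof is in Appendix A.4. Thus the shift coefficient can be reduced to any fixed positive value at a drift cost independent of $k$. Reducing it to zero multiplies the drift by $k^\alpha$.

## 3 Examples

### 3.1 A tiered source

The lower bounds come from one family of sources. Fix $D\ge2$, $0<g<\sqrt D$, and integers $L\ge0$ and $n_0\ge1$. Put $a=1/(1+g)$ and $n_j=\lceil Dn_{j-1}\rceil$.

The labels are arranged in tiers $j=0,\dots,L$. Tier $j$ has two sides $S_j^+$ and $S_j^-$, each with $n_j$ labels. Every such label $y$ is paired with a twin $\bar y$ on the other side of its tier. Any remaining labels are *spare*. There is one input $x_y$ for each label, and one shared input for each pair of twins in tier $L$. The source is balanced, and inputs are generated as follows.

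- A label $y\in S_j^\pm$ with $j<L$ emits $x_y$ with probability $a$. Otherwise it emits $x_{y'}$ for a uniformly random $y'\in S_{j+1}^\pm$.
- A label $y$ in tier $L$ emits $x_y$ with probability $a$. Otherwise it emits the input it shares with $\bar y$.
- A spare label $y$ always emits $x_y$.

**Lemma 3.** *The source posterior has conditioning $s_0$, where*
$$\frac{s_0}{1-s_0}=\frac{(1-g/\sqrt D)^2}{g\,(1+1/\sqrt D)^2}.$$

The proof is in Appendix A.3. To see why this source is hard, let $U_j^\pm$ be uniform on $S_j^\pm$, and let $V_j^\pm$ be uniform on the corresponding inputs $x_y$. Let $Z$ be uniform on the shared inputs. With $\varsigma_j=(-1)^{L-j}$, consider two measures on labels that alternate between the sides:
$$\mu^\pm=\sum_{j=0}^Lg^j\,U_j^{\pm\varsigma_j}.$$
Since $(1-a)g^j=ag^{j+1}$, the input measure generated by $\mu^\pm$ is
$$aV_0^{\pm\varsigma_0}+a\sum_{j=1}^Lg^j(V_j^++V_j^-)+(1-a)g^LZ. \tag{6}$$
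Only the first term depends on the sign, so a drift confined to tier $0$ can hide the sign completely. Yet the sign determines the correct label on the shared inputs, whose mass is $g^{L+1}$ times that of the first term.

### 3.2 Small shifts and data-driven regularization

By Lemma 2(b) and (2), the tuning-free estimator (5) attains the rate of Theorem 1 when $\chi\asymp1$. For small shifts, prior information is necessary.

**Proposition 1.** *Let $s<1/2$, $r=2$, and let $k$ be large enough in terms of $s$. There is a problem on which every procedure has worst-case risk $\gtrsim k^{\alpha\beta}R(\varepsilon,\chi)$ for some pair $0<\varepsilon\le\chi\le1$. For one such pair, the infinite-sample version of RLLS loses this factor for every $\lambda\in[0,1]$.*

### 3.3 An uncalibrated black box

Without calibration, $\sigma_{\min}$ alone gives no dimension-independent improvement over ignoring the shift.

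**Proposition 2.** *For infinitely many $k$, there are a balanced source, a deterministic black box with $\sigma_{\min}\ge1/(5k)$, and a class of two classifiers with the following property. For all $0<\varepsilon\le\chi\le1$, every procedure has expected 0–1 excess risk at least $\frac1{12}\min\{\chi,\sqrt k\,\varepsilon\}$ on some target with $d_e\le\varepsilon$ and $\|\theta\|_\infty\le\chi$.*

This order is tight. Exact inversion gives $\|\hat\theta-\theta\|_1\le2d_e/(\sqrt k\,\sigma_{\min})$, so by (2) the better of $\lambda=0$ and $\lambda=1$ attains it. Both propositions are proved in Appendix A.5.

## 4 Related work

Most theory for label shift assumes that it holds exactly and studies sampling error. This includes the bounds of Lipton et al. (2018) and the nonparametric minimax rates of Maity et al. (2020). Garg et al. (2020) explain the role of calibration and relate confusion matrix methods to maximum likelihood. Garg et al. (2023) study violations of the assumption empirically.

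The closest results are upper bounds. The appendix of Azizzadenesheli et al. (2019) bounds the Euclidean weight error due to drift by a multiple of $d_e/\sigma_{\min}$. Dussap et al. (2023) refine this type of bound for general feature matching, separating the part of the drift that is orthogonal to the class embeddings. For a black box and worst-case drift, converting either bound to excess risk leaves a factor of at least $\sqrt k$. Lecestre (2025) proves robustness to contamination for likelihood-based estimators, in terms of a separation constant of the class conditionals. We know of no earlier work that determines the minimax cost of drift in terms of conditioning.

Several ideas in our proofs are borrowed. Comparing minimum distance estimators with indistinguishable pairs goes back to Donoho and Liu (1988). The unsquared penalty in (4), and its use for absorbing errors in $\hat C$, come from Pires and Szepesvári (2012) by way of RLLS. The pure-power case of inequality (8) below, including its constant, is the reverse Stroock–Varopoulos inequality of Liskevich and Semenov (1996). At the critical exponent that inequality gives no information, and our truncated version is what yields matching bounds without a logarithmic loss.

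The tiered source is inspired by the classical fact that the $L^r$ spectrum of a random walk on a tree depends on $r$ (Figà-Talamanca and Picardello, 1983). Nonnegativity is known to act as a regularizer in regression (Slawski and Hein, 2013). Proposition 1 is in the spirit of Bakushinskii's (1984) obstruction to regularizing without knowing the noise level.

## 5 Discussion

The RLLS drift bound has the right form for calibrated black boxes with $k\sigma_{\min}>1/2$, with a constant of order $1/(2k\sigma_{\min}-1)$ in place of $4$. Below that threshold, a change in a few classes can be amplified through a chain of confusions that the smallest singular value does not reveal. Theorems 1 and 2 give the exact order of this amplification.

Our constants depend on $s$, and we have not optimized that dependence. The extremal tiers grow quickly ($D\approx194$ at $s=1/9$), so the examples describe problems with many classes. The lower bound at $s=1/2$ and Proposition 2 use a two-element class and require the learner to choose from it. Finally, Lemma 2(a) allows for sampling error, but we make no claim that its dependence on the sample sizes is optimal.

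## A Proofs

Let $A=\mathrm{diag}(p)^{-1}C$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(p)$. For a calibrated black box, $A$ is a stochastic matrix with stationary law $p$, so it is a contraction on every $L^r(p)$. Moreover, $\|Av\|_1=|Cv|_1$ and $A_{yy}\ge s$.

### A.1 Proof of Lemma 1

Column $y$ of $C$ sums to $p_y$ and has diagonal entry at least $sp_y$. Hence $|Cv|_1\ge(2s-1)\|v\|_1$, which settles the case $s>1/2$.

Now let $s\le1/2$ and $v\ne0$. If $s<1/2$, take $\beta$ as in Section 2. If $s=1/2$, take $\beta=1-\eta$ with $\eta=1/\log(N+16)$. In both cases put
$$\nu=\frac2{1+\beta}\in(1,2),\qquad\alpha=1-\frac1\nu=\frac{1-\beta}2,\qquad F=F(\beta),\qquad J=\langle|Av|,|v|^{\nu-1}\rangle.$$
We will bound $J$ from below and from above. By symmetry of $C$ and the conditioning assumption,
$$\Lambda(v,v'):=\frac12\sum_{y,z}C_{yz}(v_y-v_z)(v'_y-v'_z)=\langle v,v'\rangle-\langle Av,v'\rangle,\qquad\Lambda(v',v')\le(1-s)\|v'\|_2^2. \tag{7}$$

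**Step 1: a two-point inequality.** For $T\ge0$, let $\psi$ and $\phi$ be the odd functions given for $x>0$ by
$$\psi(x)=x\max(x,T)^{\nu-2},\qquad\phi(x)=\sqrt{x\psi(x)}.$$
Both are increasing, and $|\psi(x)|\le|x|^{\nu-1}$. We claim that for all real $x,x'$,
$$(x-x')(\psi(x)-\psi(x'))\le(1+F)(\phi(x)-\phi(x'))^2, \tag{8}$$
and that $1+F$ can be replaced by $1+2F/3$ when $\min(|x|,|x'|)\le T/4$.

If $xx'\ge0$, then (8) holds with constant $1$, because $x\psi(x')+x'\psi(x)\ge2\phi(x)\phi(x')$. Otherwise, by symmetry, we may take the two points to be $x$ and $-x'$ with $x\ge x'>0$. Write $\psi,\psi',\phi,\phi'$ for the values at $x$ and $x'$. Then
$$(x+x')(\psi+\psi')=(\phi+\phi')^2+\big(\sqrt{x\psi'}-\sqrt{x'\psi}\big)^2.$$
Set
$$m_1=\log\frac{\max(x,T)}{\max(x',T)},\qquad m_0=\log\frac x{x'}-m_1\ge0,\qquad u=\frac{\nu m_1}4.$$
We have $\phi/\phi'=e^{2u+m_0}$. The numbers $\sqrt{x\psi'}$ and $\sqrt{x'\psi}$ have product $\phi\phi'$ and ratio $e^{(2-\nu)m_1/2}=e^{2\beta u}$. Therefore
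$$\frac{(x+x')(\psi+\psi')}{(\phi+\phi')^2}=1+\frac{\sinh^2(\beta u)}{\cosh^2(u+m_0/2)}\le1+F.$$
If $x'\le T/4$, then either $x\le T$, so that $u=0$, or $m_0\ge\log4$. In the latter case $\cosh(u+m_0/2)\ge\frac54\cosh u$. Since $16/25<2/3$, the claim follows.

**Step 2: lower bound on $J$.** We find numbers $W$ and $\Gamma\ge1$ such that
$$W^\nu\le\Gamma J,\qquad\|v\|_1\lesssim W,\qquad\|v\|_\infty\le p_{\min}^{-1/\nu}W,\qquad\Gamma N^\alpha\lesssim\Phi_s(N). \tag{9}$$

*Case $s<1/2$.* Here $(1+F)(1-s)=1$. Define $\rho>0$ by
$$\rho^2=\frac{1+2F/3}{1+F}=1-\frac s3.$$
Let $\tilde\phi(x)=\rho\phi(x)$ for $|x|\le T/4$, and $\tilde\phi(x)=\phi(x)$ otherwise. Checking equal and opposite signs shows that $|\tilde\phi(x)-\tilde\phi(x')|\ge\rho|\phi(x)-\phi(x')|$ for all pairs. By the improved constant in Step 1, (8) therefore holds with $\tilde\phi$ in place of $\phi$. By (7),
$$\Lambda(v,\psi(v))\le(1+F)\Lambda(\tilde\phi(v),\tilde\phi(v))\le\|\tilde\phi(v)\|_2^2.$$
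It follows that
$$J\ge\langle Av,\psi(v)\rangle\ge\|\phi(v)\|_2^2-\|\tilde\phi(v)\|_2^2=\frac s3\,T^{\nu-2}\sum_{y:\,|v_y|\le T/4}p_yv_y^2.$$
Taking $T=8t$ gives $p\{t<|v|\le2t\}\le24J/(st^\nu)$ for every $t>0$. Summing over $t,2t,4t,\dots$ gives $p\{|v|>t\}\le48J/(st^\nu)$.

Let $W^\nu=\sup_{t>0}t^\nu p\{|v|>t\}$ and $\Gamma=48/s$. Then $W^\nu\le\Gamma J$, and
$$\|v\|_1\le\int_0^\infty\min\{1,(W/t)^\nu\}\,dt=W/\alpha.$$
Letting $t\uparrow\|v\|_\infty$ in the definition of $W$ gives the third part of (9). The fourth is immediate.

*Case $s=1/2$.* With $T=0$, (7) and (8) give
$$J\ge\langle Av,\psi(v)\rangle\ge\tfrac12(1-F)\|v\|_\nu^\nu.$$
Let $\zeta=\frac14\eta\log(1/\eta)$, so that $\zeta\le\sqrt\eta\le1$. For every $u\ge0$,
$$\frac{\sinh(\beta u)}{\cosh u}\le\frac{e^{-\eta u}}{1+e^{-2u}}\le\frac1{1+\zeta}.$$
For the last inequality, use the denominator when $u\le\frac14\log(1/\eta)$ and the numerator otherwise. Hence $1-F\ge\zeta/2$. Since $N^\alpha\le\sqrt e$, (9) holds with $W=\|v\|_\nu$ and $\Gamma=4/\zeta=16\,\Phi_{1/2}(N)$.

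**Step 3: upper bound on $J$.** Let $M=\|Av\|_1+N^{1/r-1}\|v\|_r$. Coordinates with $|v_y|\le NM$ contribute at most $N^{\nu-1}M^\nu$ to $J$. If $r=\infty$, there are no other coordinates. If $r<\infty$, Hölder's inequality and the contraction property bound the contribution of the others by
$$(NM)^{\nu-r}\langle|Av|,|v|^{r-1}\rangle\le(NM)^{\nu-r}\|v\|_r^r\le N^{\nu-1}M^\nu.$$
Thus $W\le2\Gamma N^\alpha M$, and (9) gives the first inequality of the lemma.

For the second, take $N=1/p_{\min}$. Then
$$J\le\|Av\|_1\|v\|_\infty^{\nu-1}\le\|Av\|_1N^\alpha W^{\nu-1},$$
so $W\le\Gamma N^\alpha\|Av\|_1$. ∎

### A.2 Proof of Lemma 2

Lemma 1 gives $\|v\|_1\lesssim K(|Cv|_1+N^{1/r-1}\|v\|_r)$ for every $v$.

(a) Let $\xi=2d_e+|\hat b-b|_1$ and $\Xi=\xi+2\Delta\|\theta\|_r$. By (3), the objective in (4) is at most $\Xi$ at $\theta$, and hence also at $\hat\theta$. For $v=\hat\theta-\theta$,
$$|Cv|_1\le|\hat C\hat\theta-\hat b|_1+\Delta\|\hat\theta\|_r+\xi\le2\Xi,\qquad\Delta\|v\|_r\le2\Xi.$$
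This proves (a).

(b) Let $v=\hat w-w$. By (3) and optimality, $\|Av\|_1\le4d_e$. Since $\hat w\ge0$, the negative part satisfies $v_-\le w$. Since $A$ is nonnegative with diagonal at least $s$, we have coordinatewise
$$sv_+\le A(v_+)=Av+A(v_-)\le|Av|+Aw.$$
Put $v'=\min(v,Aw/s)$. Then $0\le v-v'\le|Av|/s$ and $-w\le v'\le Aw/s$. Consequently
$$\|v-v'\|_1\le4d_e/s,\qquad\|Av'\|_1\le8d_e/s,\qquad\|v'\|_r\le2\|w\|_r/s.$$
Applying Lemma 1 to $v'$ and using $K\ge1$ proves (b). ∎

### A.3 Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** For the source posterior,
$$v^\top Cv=\sum_x\frac{\big(\sum_yP(x,y)v_y\big)^2}{P(x)}.$$
Each spare label contributes $v_y^2/k$ and interacts with no other label, so we may assume that $v$ is supported on the tiers.

For $y\in S_j^\pm$ with $j\ge1$, put $(Bv)_y=n_j^{-1}\sum_{y'\in S_{j-1}^\pm}v_{y'}$. Put $(Bv)_y=0$ for all other labels. By Cauchy–Schwarz and $n_j\ge Dn_{j-1}$, we have $|Bv|_2\le|v|_2/\sqrt D$. For each label $y$ in a tier,
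$$\sum_{y'}P(x_y,y')v_{y'}=\frac ak(v+gBv)_y,\qquad P(x_y)\le\frac ak\Big(1+\frac gD\Big).$$
Dropping the shared inputs gives $v^\top Cv\ge s_0|v|_2^2/k$, with
$$s_0=\frac{(1-g/\sqrt D)^2}{(1+g)(1+g/D)}.$$
The denominator exceeds the numerator by $g(1+1/\sqrt D)^2$, which gives the stated formula. ∎

**Upper bound in Theorem 1.** Apply Lemma 2(a) with $\hat C=C$, $\hat b=b$ and $N=(\chi/\varepsilon)^{r/(r-1)}$, and then apply (2).

**Lower bound in Theorem 1.** We use the 0–1 loss and the following observation. Suppose that two targets have the same input law, and that the two excess risks of every $h\in\mathcal H$ sum to at least $t$. The output of a procedure has the same law under both targets, so its expected excess risk is at least $t/2$ on one of them.

*A bound of order $\varepsilon$.* Give each label two private inputs, with conditional probabilities $1-\varepsilon/2$ and $\varepsilon/2$. This source has conditioning $1$. Take one target equal to the source. Obtain the other by cyclically permuting the labels on the rare inputs. Both have $\theta=0$, $d_e\le\varepsilon$ and the same input law. In the class of all classifiers, the excess risks sum to at least $\varepsilon/2$. Hence $R\ge\varepsilon/4$.

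Now let $N=\min\{k,(\chi/\varepsilon)^{r/(r-1)}\}$. The bound just proved suffices if $s>1/2$ or $N<1024$, so assume $s\le1/2$ and $N\ge1024$.

*The source.* Take the tiered source with $n_0=\lceil k/N\rceil\le2k/N$. Its other parameters will be chosen below so that $16D^L\le N$. Since $n_j\le n_0(1+D+\dots+D^j)\le2n_0D^j$, the tiers use at most $8n_0D^L\le k$ labels.

*The label marginals.* Put
$$\tau=\frac\varepsilon2\Big(1-\frac g{\sqrt D}\Big),\qquad G=\sum_{j=0}^Lg^j,\qquad q^\pm=(1-\tau G)p+\tau\mu^\pm.$$
We have $1\le k/n_j\le N/D^j$ and $1-1/r\ge1/2$. Therefore
$$\tau G\le\tau\sum_jg^j(k/n_j)^{1-1/r}\le\frac{\tau N^{1-1/r}}{1-g/\sqrt D}\le\frac\chi2.$$
In particular, $q^\pm$ are probability vectors. Their shifts are $\theta^\pm=\tau(k\mu^\pm-G\mathbf 1)$. Since $\|kU_j^\pm\|_r=(k/n_j)^{1-1/r}$, the same display gives $\|\theta^\pm\|_r\le\chi$.

*The drift.* Start from the exact label shift with marginal $q^\pm$. For each $y\in S_0^{\pm\varsigma_0}$, move mass $\tau a/(2n_0)$ from $(x_y,y)$ to $(x_{\bar y},y)$. This is half of the mass that the component $\tau\mu^\pm$ places there. Call the result $Q^\pm$. Its label marginal is still $q^\pm$, and (1) gives $d_e\le\tau a\le\varepsilon$. The move symmetrizes the first term of (6), so $Q_X^+=Q_X^-$.

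*Case $s<1/2$.* Let $u$ attain $F(\beta)$. Stationarity gives $\tanh u=\beta\coth(\beta u)>1/u$, so $u>1$. Choose $D=e^{4u}>2$ and $g=D^\alpha$. Then $g/\sqrt D=e^{-2\beta u}<1$, and Lemma 3 gives
$$\frac{s_0}{1-s_0}=\frac{\sinh^2(\beta u)}{\cosh^2u}=\frac s{1-s}.$$
Let $L$ be the largest integer with $16D^L\le N$. Then $g^L\ge(N/(16D))^\alpha$.

At each shared input, $Q^\pm$ favors the twin on side $\pm$ by a mass of $\tau(1-a)g^L/n_L$. Whatever label a classifier predicts there, it loses at least this much under one of the two targets. So in the class of all classifiers,
$$\mathcal E_{Q^+}(h)+\mathcal E_{Q^-}(h)\ge\tau(1-a)g^L\gtrsim\varepsilon N^\alpha.$$

*Case $s=1/2$.* Let $L\ge1$ be the largest integer with $16(8L)^{2L}\le N$, so that $L\asymp\Phi_{1/2}(N)$. Choose
$$D=(8L)^2,\qquad g=\Big(\frac{8L-1}{8L+1}\Big)^2\in\Big[1-\frac1{2L},\,1\Big].$$
Lemma 3 gives $s_0/(1-s_0)=(1-g/\sqrt D)^2/(1-1/\sqrt D)^2\ge1$. Moreover, $a\ge1/2$, $G\ge L/2$ and $\tau\ge7\varepsilon/16$.

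Let $\mathcal H=\{h_+,h_-\}$. On each of the inputs belonging to a pair of twins, $h_\pm$ predicts the twin in the support of $\mu^\pm$. Both classifiers are correct on spare inputs. By symmetry they have the same accuracy on the component $(1-\tau G)P$ of $Q^\pm$. On the remaining component, $h_\mp$ is never correct, while $h_\pm$ is correct on mass at least $\tau aG$. The excess risks of either classifier therefore sum to at least $\tau aG\gtrsim\varepsilon L$. ∎

### A.4 Proof of Theorem 2

By Lemma 2(a) and (2), there is $c_1=c_1(s)\ge1$ such that the estimator (4) with $r=2$ has
$$\mathcal E_Q(\hat h)\le c_1N^{-\beta/2}\|\theta\|_2+c_1N^\alpha d_e.$$
For $\kappa_\theta>0$, take $N=(c_1/\kappa_\theta)^{2/\beta}$. This gives $\kappa_e^*\lesssim\kappa_\theta^{-(1-\beta)/\beta}$. By (2), (3) and the second inequality of Lemma 1, exact inversion gives $\kappa_e^*\lesssim k^\alpha$ for every $\kappa_\theta\ge0$.

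Conversely, suppose that $(\kappa_\theta,\kappa_e)$ is attainable. Theorem 1 with $\chi=1$ and $\varepsilon=N^{-1/2}$ gives $c_2=c_2(s)>0$ such that
$$c_2N^\alpha\le\kappa_\theta\sqrt N+\kappa_e\qquad\text{for all }1\le N\le k.$$
If $\kappa_\theta\le c_2/2$, take $N=\min\{k,(c_2/(2\kappa_\theta))^{2/\beta}\}$. Then $\kappa_\theta\sqrt N\le c_2N^\alpha/2$, so $\kappa_e\ge c_2N^\alpha/2$, as required. If $\kappa_\theta>c_2/2$, the claimed order is constant. The example with $\theta=0$ in Appendix A.3 then gives $\kappa_e\ge1/4$. ∎

### A.5 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Use the problem from the case $s<1/2$ of Appendix A.3 with $N=k$. Then $n_0=1$ and $n_L\ge k/(16D)$, and $L\ge1$ for large $k$. Put
$$q^0=p-\frac{g^L}{2k}(U_L^+-U_L^-),\qquad q^1=q^0+\frac1k(\mu^+-\mu^-).$$
These are probability vectors because $g^j\le n_j$. Let $Q^1$ be the exact label shift with marginal $q^1$. It has $d_e=0$ and $\|\theta\|_\infty\le1$.

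Let $y$ be the tier-$0$ label in the support of $\mu^+$. Obtain $Q^0$ from the exact label shift with marginal $q^0$ by moving the mass $a/k$ at $(x_{\bar y},\bar y)$ to $(x_y,\bar y)$. By (6), $Q_X^0=Q_X^1$. The target $Q^0$ has
$$d_e\le\varepsilon_0:=2/k,\qquad\|\theta\|_\infty=\frac{g^L}{2n_L}\le\chi_0:=8Dk^{\alpha-1}.$$
For large $k$ we have $\varepsilon_0\le\chi_0\le1$, and Theorem 1 gives $R(\varepsilon_0,\chi_0)\lesssim k^{2\alpha^2-1}$.

The two targets favor opposite twins at every shared input, each by a mass of $(1-a)g^L/(kn_L)$. Hence, for every $h$,
$$\mathcal E_{Q^0}(h)+\mathcal E_{Q^1}(h)\ge(1-a)g^L/k\gtrsim k^{\alpha-1}.$$
If a procedure has positive expected excess risk on $Q^1$, its ratio to $R(\varepsilon,1)$ is unbounded as $\varepsilon\to0$. Otherwise its risk on $Q^0$ is $\gtrsim k^{\alpha-1}\gtrsim k^{\alpha\beta}R(\varepsilon_0,\chi_0)$, because $\alpha-2\alpha^2=\alpha\beta$.

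On $Q^0$, infinite-sample RLLS uses the weights $\mathbf 1+\lambda(kq^1-\mathbf 1)$. For $\lambda>0$ it therefore predicts side $+$ at every shared input and loses at least $(1-a)g^L/k$. For $\lambda=0$ it ignores the target, so it loses at least half of this amount on $Q^0$ or on its mirror image. ∎

**Proof of Proposition 2.** Take tiers $0,\dots,L$ with $L\ge1$, sides of size $2^j$, and no spare labels, so that $k=2^{L+2}-2$. The inputs are the labels themselves, and $h_0$ is the identity. Put $\eta=2^{-L/2}/3\le2/(3\sqrt k)$. Inputs are generated as follows.

- A label in $S_j^\pm$ with $j<L$ emits itself, a uniform element of $S_j^\mp$, or a uniform element of $S_{j+1}^\pm$, each with probability $1/3$.
- A label in $S_L^\pm$ emits itself or a uniform element of $S_L^\mp$, each with probability $(1-\eta)/2$. With probability $\eta$ it emits the element of $S_0^\pm$.

The matrix $kC$ preserves the following three orthogonal subspaces, which together span $\mathbb R^k$.

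1. On vectors that sum to zero over each side of each tier, it is diagonal with entries at least $1/3$.
2. On vectors that are constant on each tier, use the orthonormal basis of normalized tier indicators. The matrix is a diagonal matrix with entries at least $2/3$, plus a cyclic shift with weights $1/(3\sqrt2)$ and $1/3$. Its singular values are at least $1/3$.
3. On vectors that take opposite constant values on the two sides of each tier, the diagonal cancels and only the same weighted cyclic shift remains.

Hence $k\sigma_{\min}\ge1/(3\sqrt2)>1/5$.

Let $\tau=\min\{\chi/4,\varepsilon/(2\eta)\}$ and $q^\pm=p\pm\tau(U_L^+-U_L^-)$. Then $\|\theta^\pm\|_\infty\le4\tau\le\chi$. Under exact label shift, the input law is $P_X\pm\tau\eta(U_0^+-U_0^-)$. Move mass $\tau\eta$, carried by labels in $S_L^\pm$, from the input in $S_0^\pm$ to its twin. The two resulting targets have $d_e\le2\tau\eta\le\varepsilon$ and the same input law $P_X$.

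Let $h_\pm$ map each input to the member of its pair of twins on side $\pm$. The moved mass is misclassified by both classifiers, before and after the move. The two classifiers have equal accuracy under $P$. On labels in $S_L^\pm$, the classifier $h_\pm$ is correct with probability at least $1/3$, and $h_\mp$ is never correct. So under the target with marginal $q^\pm$, the risk of $h_\mp$ exceeds that of $h_\pm$ by at least $2\tau/3$. Every procedure therefore has expected excess risk at least $\tau/3\ge\frac1{12}\min\{\chi,\sqrt k\,\varepsilon\}$ on one of the two targets. ∎
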